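# The Price of Imperfect Overlap in Label Acquisition: An Approximation Perspective on Counterfactual Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual covering chooses which outcomes to label in an observational pool by minimizing the sum of the factual and counterfactual covering radii. When the treatment groups contain identical covariates, the problem resembles $k$-Center, for which a factor of 2 is achievable. We ask what is lost when they do not, and how many extra labels repair the loss. Assuming $\mathrm P\ne\mathrm{NP}$, we determine the trade-off. For two groups and $n$ units, the best polynomial-time approximation ratio within the budget is exactly $5/2$. If the budget may be multiplied by $\beta$, the best ratio descends through $5/2,\ 9/4,\ 2,\ 3/2,\ 1$, with steps at $\beta\sim\frac12\ln\ln n,\ \ln\ln n,\ \frac12\ln n,\ \ln n$. In particular, recovering the factor 2 costs $(1+o(1))\ln\ln n$ times as many labels. We obtain the corresponding staircase for any fixed number of groups, and the exact dependence of the ratio on the degree of overlap.

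## 1. Introduction

In many observational studies, covariates and treatments are on record while outcomes are expensive to measure. Wen et al. (2025) bound the risk of a treatment effect estimator in this setting using four radii. The labeled units of each group must cover their own group, which gives a *factual* radius, and the other group, which gives a *counterfactual* radius. This leads them to the problem

$$\min_{|\mathcal S_0|+|\mathcal S_1|\le B}\ \delta_{(1,1)}+\delta_{(1,0)}+\delta_{(0,0)}+\delta_{(0,1)},\tag{1}$$

where $\mathcal S_t$ is the labeled part of group $t$ and $B$ is the budget. They propose a greedy radius reduction rule, whose factor-2 analysis relies on units having exact copies in the other group. After observing that it slows down under partial overlap, they turn to a coverage maximization method, FCCM.

It is natural to ask whether partial overlap obstructs only that rule or every efficient algorithm, and whether more labels remove the obstruction. Known results leave a wide gap. Problem (1) inherits a lower bound of 2 from $k$-Center (Hsu & Nemhauser, 1979). Once the optimal radii are guessed, Priority $k$-Supplier gives an upper bound of 3 (Plesník, 1987; Bajpai et al., 2021), or $1+\sqrt3$ in Euclidean space (Lee et al., 2021). Greedy set cover attains ratio 1 with $(1+\ln n)B$ labels. We are not aware of any sharper result for (1).

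**Contribution.** 1) We show that the approximation threshold of (1) is $5/2$, and $3-1/m$ for $m$ treatment groups. 2) We give matching algorithms and hardness results for every budget multiplier outside the transition windows, and locate each transition with its leading constant. 3) We determine the ratio as a function of overlap. It is worst at an intermediate degree of overlap.

## 2. Preliminaries

**Counterfactual covering.** Fix a constant $m\ge2$. A pool $\mathcal D$ of $n$ units is partitioned into nonempty groups $\mathcal D_1,\dots,\mathcal D_m$. The distance $d$ between units is a metric on their covariates, so distinct units may be at distance zero. A *design* $\mathcal S$ labels a nonempty set $\mathcal S_t\subseteq\mathcal D_t$ in each group, and $|\mathcal S|=\sum_t|\mathcal S_t|$.

**Definition 2.1.** The covering radii and the cost of a design are

$$\delta_{(t,s)}=\max_{x\in\mathcal D_s}d(x,\mathcal S_t),\qquad \Phi(\mathcal S)=\sum_{t,s}\delta_{(t,s)}.$$

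For $m\le B\le n$, let $\mathrm{OPT}=\min_{|\mathcal S|\le B}\Phi(\mathcal S)$.

For $m=2$ these are the radii in Definition 3.1 of Wen et al. (2025). We call $\sum_s\delta_{(t,s)}$ the *row* of group $t$.

**Overlap.** Let $h_{(t,s)}=\max_{x\in\mathcal D_s}d(x,\mathcal D_t)$ and $H=\sum_{t,s}h_{(t,s)}$. Then $h_{(t,t)}=0$, and every design has $\delta_{(t,s)}\ge h_{(t,s)}$. Thus $H$ is the cost that remains when the whole pool is labeled. It vanishes exactly when all groups contain the same covariates.

**Definition 2.2.** A *$(\beta,\rho)$-algorithm* runs in polynomial time and, for all sufficiently large $n$, returns a design with $|\mathcal S|\le\beta(n)B$ and $\Phi(\mathcal S)\le\rho\cdot\mathrm{OPT}$.

**Related work.** Appendix B discusses earlier results and the techniques we take from them.

## 3. Bounds: Trading Labels for Radii

For $0\le i\le m$, define

$$\rho_i=3-\frac1m-\frac{i(m-1)}{m^2},\qquad \rho'_i=2-\frac im .$$

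These values decrease from $\rho_0=3-1/m$ through $\rho_m=\rho'_0=2$ to $\rho'_m=1$.

**Theorem 3.1.** *There is a $(1,\rho_0)$-algorithm. For each $i\in\{1,\dots,m\}$, there are a $\big(\frac im\ln\ln n+O(1),\ \rho_i\big)$-algorithm and a $\big(\frac im\ln n+O(\ln\ln n),\ \rho'_i\big)$-algorithm.*

**Theorem 3.2.** *Fix $i\in\{1,\dots,m\}$ and $0<\eta<1/m$. Unless $\mathrm P=\mathrm{NP}$,*

*(a) there is no $\big((\frac im-\eta)\ln\ln n,\ \rho\big)$-algorithm with $\rho<\rho_{i-1}$;*

*(b) there is no $\big((\frac im-\eta)\ln n,\ \rho\big)$-algorithm with $\rho<\rho'_{i-1}$.*

The proofs are in Appendices A.1 and A.2. For binary treatments, the two theorems give the following.

**Corollary 3.3.** *Let $m=2$, fix a small $\eta>0$, and assume $\mathrm P\neq\mathrm{NP}$. The best ratio for (1) is as follows.*

| Budget multiplier $\beta$ | Best ratio |
|---|---|
| from $1$ to $(\frac12-\eta)\ln\ln n$ | $5/2$ |
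| from $(\frac12+\eta)\ln\ln n$ to $(1-\eta)\ln\ln n$ | $9/4$ |
| from $(1+\eta)\ln\ln n$ to $(\frac12-\eta)\ln n$ | $2$ |
| from $(\frac12+\eta)\ln n$ to $(1-\eta)\ln n$ | $3/2$ |
| at least $(1+\eta)\ln n$ | $1$ |

No constant multiple of the budget improves the worst-case ratio. The next theorem, proved in Appendix A.3, shows how overlap enters.

**Theorem 3.4.** *With at most $B$ labels, one can achieve in polynomial time*

$$\Phi(\mathcal S)\le\min\{2\,\mathrm{OPT}+H,\ \ 2m\,\mathrm{OPT}-(2m-1)H\}.\tag{2}$$

*Conversely, fix a rational $h>0$ and consider pools with $h_{(t,s)}=h$ for all $s\ne t$. It is NP-hard to distinguish*

$$\mathrm{OPT}\le m+m(m-1)\max\{1,h\}\quad\text{from}\quad \mathrm{OPT}\ge 2m+m(m-1)(2+h).$$

Substituting the first threshold into (2) gives exactly the second, so (2) is tight for every such $h$. For two groups, the ratio is $\min\{2+\theta,\,4-3\theta\}$, where $\theta=H/\mathrm{OPT}$. It rises from 2 at perfect overlap to $5/2$ at $\theta=1/2$. It then falls to 1, as the unavoidable distance between the groups comes to dominate the cost.

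**Discussion.** Theorem 4.1 of Wen et al. (2025) has a different benchmark from ours. Its proof compares each radius with the optimum for the share of the budget that their rule spent on that radius. It also takes the proxy points to have exact copies in the other group. When all units have such copies, $H=0$, and (2) gives a factor 2 against the joint optimum. Positivity alone does not supply the copies: each of our hard pools occurs with positive probability under i.i.d. sampling from a population with constant propensity $1/m$.

## 4. Methodologies

Fix an optimal design $\mathcal S^*$, with radii $r_{(t,s)}$, rows $R_t=\sum_s r_{(t,s)}$ and sizes $k_t=|\mathcal S^*_t|$. Each radius is a pairwise distance, so there are $n^{O(m^2)}$ possibilities for $(r,k)$. Our algorithms try all of them. They discard any guess that leaves a unit uncoverable or exceeds the label allowance, and return the cheapest remaining design. It therefore suffices to analyze the correct guess.

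Let $\nu_t(x)$ be a nearest unit of $\mathcal D_t$ to $x$, with $\nu_t(x)=x$ for $x\in\mathcal D_t$. For $x\in\mathcal D_s$, put

$$\mathcal N_t(x)=\{y\in\mathcal D_t: d(x,y)\le r_{(t,s)}\}.$$

We say that the members of $\mathcal N_t(x)$ *cover* $x$. Every $\mathcal N_t(x)$ meets $\mathcal S^*_t$.

### 4.1 Overlap-Ordered Filtering

The filter of Plesník (1987) scans units in order of target radius, and its supplier version guarantees a factor 3 for each radius. We add the overlap term to the scanning key.

> **Algorithm 1.** For each group $t$:
> 1. Order the groups $s$ by nondecreasing $r_{(t,s)}+h_{(t,s)}$, and scan their units in this order.
> 2. Keep a unit $x$ if $\mathcal N_t(x)$ is disjoint from $\mathcal N_t(x')$ for every previously kept $x'$.
> 3. Label $\nu_t(x)$ for every kept $x$.

**Lemma 4.1.** *Algorithm 1 labels at most $k_t$ units of group $t$. For all $t,s$,*

$$\delta_{(t,s)}\le h_{(t,s)}+2\min\{r_{(t,s)},\,r_{(t,t)}\}.$$

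### 4.2 Three Levels of Coverage

With extra labels, one group can use the covers found for the others. By *greedy covering* of a set $X$ from group $t$, we mean repeatedly picking the unit of $\mathcal D_t$ that covers the most uncovered members of $X$, until none remain. This is the unweighted form of the step used in FCCM. Let $\Lambda=1+\ln n$.

> **Algorithm 2.** For each group $s$, compute without labeling:
> - a greedy cover $T_s$ of $\mathcal D$ from group $s$;
> - a maximal set $M_s\subseteq\mathcal D_s$ with pairwise distances greater than $2\mu_s$, where $\mu_s=\min_u r_{(u,s)}$.
>
> Each group $t$ is then served at one of three levels.
> - **Level 0.** Label $\nu_t(x)$ for all $x\in\bigcup_sM_s$.
> - **Level 1.** Label a greedy cover of the shortlist $\bigcup_sT_s$ from group $t$.
> - **Level 2.** Label $T_t$.

**Lemma 4.2.** *The three levels have the following guarantees for group $t$.*

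| Level | Labels, at most | Row, at most |
|---|---|---|
| 0 | $mB$ | $R_t+\frac{2m-1}{m^2}\mathrm{OPT}$ |
| 1 | $k_t\ln\Lambda+B+1$ | $R_t+\frac1m\mathrm{OPT}$ |
| 2 | $k_t\Lambda$ | $R_t$ |

Level 1 is cheap because the shortlist has at most $B\Lambda$ members, whatever the size of the pool. It follows the recursive covering idea of Panigrahy & Vishwanathan (1998). The staircase arises from promoting the groups one at a time, in order of increasing $k_t$. Theorem 3.2 says that, in the worst case, no efficient method does better than these promotions.

## 5. Conclusion

The counterfactual radii raise the approximation threshold of covering-based label acquisition from 2 to $5/2$. The loss persists under every constant increase of the budget, and it disappears at a multiplier of $(1+o(1))\ln\ln n$. It is removed by applying coverage maximization twice, first to form a shortlist and then to cover that shortlist.

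## Limitation

The results concern the covering objective and give no lower bound on estimation risk. The algorithms work in every metric, but the hard instances are not Euclidean. The running time is polynomial only for fixed $m$, and the budget must be known in advance. The transitions are asymptotic, and the additive constants in Theorem 3.1 matter at practical pool sizes. We report no experiments.

## Impact Statement

This work is theoretical and uses no data about individuals.

## A. Theory

### A.1 Proof of Theorem 3.1

Summing the first alternative in Lemma 4.1 gives $\Phi\le H+2\,\mathrm{OPT}$. Summing the second gives

$$\Phi\le H+2m\sum_tr_{(t,t)}\le H+2m(\mathrm{OPT}-H),$$

because $r_{(t,s)}\ge h_{(t,s)}$ for $s\ne t$. This proves (2). Averaging the two bounds with weights $\frac{2m-1}{2m}$ and $\frac1{2m}$ cancels $H$ and gives $\Phi\le(3-1/m)\mathrm{OPT}$.

For the remaining claims, let $I$ consist of the $i$ groups with the smallest $k_t$, so that $\sum_{t\in I}k_t\le iB/m$. We apply Lemma 4.2 in two ways.

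Serving $I$ at level 1 and the other groups at level 0 uses at most $(\frac im\ln\Lambda+m^2)B$ labels. The cost is at most

$$\Big(1+\frac im+(m-i)\frac{2m-1}{m^2}\Big)\mathrm{OPT}=\rho_i\,\mathrm{OPT}.$$

Serving $I$ at level 2 and the other groups at level 1 uses at most $(\frac im\Lambda+\ln\Lambda+2m)B$ labels. The cost is at most $(1+\frac{m-i}m)\mathrm{OPT}=\rho'_i\,\mathrm{OPT}$. ∎

**Proof of Lemma 4.1.** The sets $\mathcal N_t(x)$ of the kept units are disjoint, and each meets $\mathcal S_t^*$. Hence at most $k_t$ units are kept.

Let $x\in\mathcal D_s$. Some kept unit $x'\in\mathcal D_{s'}$, scanned no later than $x$, has $\mathcal N_t(x')\cap\mathcal N_t(x)\neq\varnothing$. By the scanning order,

$$d(x,\nu_t(x'))\le r_{(t,s)}+r_{(t,s')}+h_{(t,s')}\le 2r_{(t,s)}+h_{(t,s)}.$$

In particular, $\delta_{(t,t)}\le2r_{(t,t)}$. Passing through $\nu_t(x)$ then gives $\delta_{(t,s)}\le h_{(t,s)}+2r_{(t,t)}$. ∎

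**Proof of Lemma 4.2.** The $k_t$ units of $\mathcal S^*_t$ cover the pool. So each greedy pick from group $t$ covers at least a $1/k_t$ fraction of what remains. After $j\ge1$ picks, fewer than $|X|e^{-j/k_t}$ members of $X$ are uncovered.

*Level 2.* We get $|T_t|\le\lceil k_t\ln n\rceil\le k_t\Lambda$, and $\delta_{(t,s)}\le r_{(t,s)}$ for all $s$.

*Level 1.* The shortlist has at most $B\Lambda$ members. After $\lceil k_t\ln\Lambda\rceil$ picks at most $B$ are uncovered, and $B$ further picks suffice.

Fix $x\in\mathcal D_s$ and any group $u$. Some $y\in T_u$ lies within $r_{(u,s)}$ of $x$, and $y$ lies within $r_{(t,u)}$ of $\mathcal S_t$. Hence $\delta_{(t,s)}\le r_{(t,u)}+r_{(u,s)}$. Averaging over $u$ and summing over $s$ gives $R_t+\mathrm{OPT}/m$.

*Level 0.* Choose $u$ with $\mu_s=r_{(u,s)}$. No unit of $\mathcal S_u^*$ covers two members of $M_s$, so $|M_s|\le B$. Maximality gives $\delta_{(t,t)}\le2\mu_t$ and $\delta_{(t,s)}\le h_{(t,s)}+2\mu_s$. Passing through $\nu_t(x)$ also gives $\delta_{(t,s)}\le h_{(t,s)}+2\mu_t$.

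Now $\sum_{s\ne t}h_{(t,s)}\le R_t-\mu_t$, and $2\min\{\mu_t,\mu_s\}\le\frac1m\mu_t+(2-\frac1m)\mu_s$. The row is therefore at most

$$R_t+\mu_t+\sum_{s\neq t}2\min\{\mu_t,\mu_s\}\le R_t+\Big(2-\frac1m\Big)\sum_s\mu_s .$$

Finally, $\mu_s\le\frac1m\sum_ur_{(u,s)}$, so $\sum_s\mu_s\le\mathrm{OPT}/m$. ∎

### A.2 Proof of Theorem 3.2

All reductions start from a 3SAT formula of sufficiently large size $N$. YES and NO refer to its satisfiability. Parameters depending on $N$ are assumed to be efficiently computable. We use two lemmas, proved in Appendices A.5 and A.6.

**Lemma A.1.** *There is an absolute constant $c_0$ with the following property. Fix $\varepsilon\in(0,1)$, and let $\lambda=\lambda(N)\to\infty$ be an integer with $\lambda=O(\log N)$. In polynomial time, one can construct an integer $k_0$ and a family $\mathcal F_0$ of sets with union $U$ such that*

$$N\le k_0\le N^{c_0},\qquad e^{\lambda}k_0\le|U|\le e^{(1+\varepsilon)\lambda}k_0,\qquad|\mathcal F_0|\le|U|.$$

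*In the YES case, $k_0$ sets cover $U$. In the NO case, no $\lambda k_0$ sets cover $U$.*

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$, and let $\Delta=\Delta(N)\to\infty$ be a power of two with $\Delta\le(\ln N)^{1-\varepsilon}$. In polynomial time, one can construct a hypergraph on a set $W$, with nonempty hyperedges, as follows. In the YES case, some $|W|/\Delta$ vertices meet every hyperedge. In the NO case, every set of at least $|W|/\Delta$ vertices contains a hyperedge.*

Throughout the proof, $\varepsilon=\eta/4$.

**Part (a), step 1: two layers.** Let $\lambda=\lfloor(1-3\varepsilon)\ln\ln N\rfloor$, and let $\Delta$ be the largest power of two not exceeding $(\ln N)^{1-\varepsilon}$. Apply both lemmas to the same formula.

Let $P=U\times W$, and call its elements *points*. Put a copy of the set system on each $U\times\{w\}$, and a copy of the hypergraph on each $\{u\}\times W$. Let $\mathcal F$ and $\mathcal E$ be the resulting families of sets and hyperedges, and let $k=k_0|W|$. Since $|U|/k_0\le(\ln N)^{1-2\varepsilon}$, we have

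$$|P|/\Delta=o(k),\qquad |P|\ge e^\lambda k.\tag{3}$$

In the YES case, $k$ sets cover $P$, and a set $T$ of $|P|/\Delta$ points meets every hyperedge. In the NO case, two properties hold.

- **(N1)** For any collection of at most $(\lambda-1)k$ sets, some hyperedge is disjoint from all of them.
- **(N2)** Any set of at most $|P|/2$ points is disjoint from some hyperedge.

For (N1), every cover of $P$ has more than $\lambda k$ sets, and each point lies in a set. So more than $k\ge|P|/\Delta$ points are uncovered. These fill at least a $1/\Delta$ fraction of some copy of $W$, and therefore contain a hyperedge. The same averaging, applied to the complement, proves (N2).

**Step 2: the pool.** Form a graph $G$ on $\mathcal F\cup P\cup\mathcal E\cup\{z\}$ with the following edges:

- all pairs of sets are adjacent;
- each set and each hyperedge is adjacent to the points it contains;
- the hub $z$ is adjacent to all sets and all points.

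Take disjoint copies $G_1,\dots,G_m$, and let $d$ be the graph distance truncated at 3. In $G_t$, group $t$ has one unit at each vertex of $\mathcal F\cup P$. Every other group has one unit at each vertex of $P\cup\mathcal E\cup\{z\}$. Set

$$B=mk+m^2(1+|P|/\Delta)=(1+o(1))mk.$$

Since $N\le n\le N^{O(1)}$, we have $\ln\ln n=\ln\ln N+O(1)$.

**Step 3: the YES case.** In $G_t$, group $t$ labels the $k$ covering sets and $T$. Every other group labels $z$ and $T$. Each vertex is then within distance 1 of a label of every group, so $\mathrm{OPT}\le m^2$.

**Step 4: the NO case.** Consider a design with at most $(\frac im-\eta)B\ln\ln n$ labels. This number is at most

$$(i-m\eta+o(1))\,k\ln\ln N<i(\lambda-1)k.$$

By (3), it is also less than $|P|/2$.

We first show that every radius is at least 2. Fix $t,s$ and choose $u\ne s$. Take the points labeled by group $t$ in $G_u$, together with one point from each hyperedge it labels there. By (N2), some hyperedge $e$ avoids all these points. Group $t$ labels neither $e$ nor any neighbor of $e$, so $d(e,\mathcal S_t)\ge2$. Group $s$ has a unit at $e$, and hence $\delta_{(t,s)}\ge2$.

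Next, call a group *poor* if it has at most $(\lambda-1)k$ labels. At most $i-1$ groups are not poor. For a poor group $t$, take its labeled sets in $G_t$, together with one set containing each point it labels there. By (N1), some hyperedge $e$ is disjoint from all these sets.

The only units of group $t$ within distance 2 of $e$ are the points of $e$ and the sets meeting $e$. None of them is labeled. Thus $\delta_{(t,s)}=3$ for every $s\ne t$, and the row of a poor group is at least $3m-1$. Consequently,

$$\Phi\ge2m(i-1)+(3m-1)(m-i+1)=m^2\rho_{i-1}.$$

An algorithm with a smaller ratio would distinguish YES from NO.

**Part (b).** Apply Lemma A.1 with $\lambda=\lceil(c_0/\varepsilon)\ln N\rceil$. Build the pool of step 2 with $P=U$, $\mathcal F=\mathcal F_0$, $\mathcal E=\varnothing$ and $k=k_0$. Set $B=m(k+m)$. Then $\ln n\le(1+2\varepsilon)\lambda+O(1)$.

In the YES case, step 3 with $T=\varnothing$ gives $\mathrm{OPT}\le m^2$.

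In the NO case, the label allowance is at most

$$(i-m\eta)(1+2\varepsilon+o(1))\lambda k<i\lambda k<|P|.$$

Every group therefore leaves some point unlabeled. All groups have a unit at that point, so every row is at least $m$.

At least $m-i+1$ groups have at most $\lambda k$ labels. For such a group $t$, replace each labeled point of $G_t$ by a set containing it. Some point remains uncovered, and it is at distance at least 2 from $\mathcal S_t$. The row of $t$ is then at least $2m$. Hence

$$\Phi\ge m(i-1)+2m(m-i+1)=m^2\rho'_{i-1}.\qquad∎$$

### A.3 Proof of Theorem 3.4

Inequality (2) was proved in Appendix A.1. For hardness, we modify the pool from part (a) of Appendix A.2. In both cases below, $B=O(k)$, so every group is poor.

**Case $h\ge1$.** Let $\chi(x,y)$ be 1 if the units $x,y$ belong to different groups, and 0 otherwise. Replace $d$ by

$$d'=\max\{d,\chi\}+(h-1)\chi,$$

which satisfies the triangle inequality. In the original pool, each vertex is within distance 1 of every group. Hence $h_{(t,s)}=h$ under $d'$ for all $s\ne t$.

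In the YES case, the factual radii are at most 1 and the counterfactual radii are at most $h$. In the NO case, step 4 shows that they are at least 2 and $2+h$, respectively.

**Case $h<1$.** Delete the hub from $G$. For each hyperedge $e$, fix a point $y_e\in e$ and add a *twin* vertex $e'$. Join $e'$ to $e$ by an edge of length $h$, and to each set containing $y_e$ by an edge of length 1. Use shortest-path distances truncated at 3.

In $G_t$, every group has a unit at every vertex, except that group $t$ has none at the hyperedges. Then $h_{(t,s)}=h$ for $s\ne t$. Set $B=m^2(k+|P|/\Delta)$.

In the YES case, every group labels the covering sets and $T$ in every copy. All radii are at most 1.

In the NO case, fix $t$ and consider its labels in $G_t$. Replace each labeled point by a set containing it, and each labeled twin $f'$ by a set containing $y_f$. By (N1), some hyperedge $e$ is disjoint from all the resulting sets.

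The units of group $t$ at distance less than $2+h$ from $e$ are the points of $e$, the sets meeting $e$, and $e'$. None is labeled. Hence $d(e,\mathcal S_t)\ge2+h$, and so $d(e',\mathcal S_t)\ge2$. These inequalities give the required bounds on the counterfactual and factual radii. ∎

### A.4 Projection Games

A *projection game* consists of a bipartite graph $(V,V',E)$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. An assignment $\sigma:V\cup V'\to\Sigma$ satisfies $f=(v,v')$ if $\pi_f(\sigma(v))=\sigma(v')$. The *value* of the game is the largest fraction of edges that one assignment satisfies. We use two published results.

- **Moshkovitz & Raz (2010), in the form given by Moshkovitz (2015).** For some constant $c>0$ and every $\xi\ge N^{-c}$, 3SAT reduces to distinguishing value 1 from value at most $\xi$. The game has size $N^{1+o(1)}\mathrm{poly}(1/\xi)$ and alphabet size $\exp(\mathrm{poly}(1/\xi))$. Its graph is biregular, with degrees $\mathrm{poly}(1/\xi)$. The reduction takes time polynomial in the game size and the alphabet size.
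- **Dinur & Steurer (2014, Corollary 1.3).** If a projection game has value at most $\xi$, its $j$-fold parallel repetition has value at most $(4\xi)^{j/4}$.

**Lemma A.3.** *Fix $\alpha\in(0,1)$ and $K\ge1$, and let $g=g(N)\to\infty$ with $g=O(\log N)$. In polynomial time, one can construct a biregular projection game with degrees $g^{O(1)}$, with $\ln|\Sigma|\le g^\alpha$, and with $N\le|V|\le N^{O(1)}$. Its value is 1 in the YES case and at most $g^{-K}$ in the NO case. Both implicit exponents depend only on $\alpha$ and $K$.*

*Proof.* Apply the first result with $\xi=g^{-a}$, where the constant $a>0$ is small enough that the logarithm of the alphabet size is at most $g^{\alpha/2}$. Repeat the game $\lceil8K/a\rceil$ times in parallel, and apply the second result. Finally, take $N$ disjoint copies. ∎

A *random fork* consists of a uniform $v'\in V'$ and two independent uniform edges $f=(v,v')$ and $\tilde f=(\tilde v,v')$ at $v'$. By biregularity, $v$ and $\tilde v$ are each uniform in $V$.

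**Lemma A.4.** *Let $L_v\subseteq\Sigma$ for $v\in V$. Suppose that, with probability at least $p$, a random fork has $|L_v|,|L_{\tilde v}|\le\ell$ and $\pi_f(L_v)\cap\pi_{\tilde f}(L_{\tilde v})\ne\varnothing$. Then the value is at least $p/\ell^2$.*

*Proof.* Assign each $v$ a uniform element of $L_v$. For each $v'$, choose a uniform edge $\tilde f=(\tilde v,v')$, and assign to $v'$ the projection of an independent uniform element of $L_{\tilde v}$. When a list is empty, use an arbitrary symbol. A uniform edge is then satisfied with probability at least $p/\ell^2$. ∎

### A.5 Proof of Lemma A.1

We follow Feige (1998) and Moshkovitz (2015), keeping track of $|U|/k_0$ as in Trevisan (2001).

Apply Lemma A.3 with $g=\lambda$, $\alpha=1/4$ and $K=3$, and let $k_0=|V|$. Put $\gamma=\varepsilon/4$. Choose a constant integer $D\ge2$ with $(1+\gamma)D/(D-1)\le1+2\gamma$, and let $\ell=\lfloor(1+\gamma)D\lambda\rfloor$.

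**The gadget.** Call a family $\Omega$ of maps $\Sigma\to[D]$ *$\ell$-avoiding* if the following holds. For each $Y\subseteq\Sigma$ with $|Y|\le\ell$ and each $\varphi:Y\to[D]$, some $\omega\in\Omega$ differs from $\varphi$ at every element of $Y$. We construct such a family by the splitting method of Naor et al. (1995).

Let $\ell_0=\lceil\sqrt\lambda\rceil$. Being $\ell_0$-avoiding imposes at most $(D|\Sigma|+1)^{\ell_0}=e^{O(\lambda^{3/4})}$ requirements. A uniform map meets each one with probability at least

$$(1-1/D)^{\ell_0}\ge e^{-\ell_0/(D-1)}.$$

By conditional expectations, we can repeatedly find a map meeting at least this fraction of the remaining requirements. This gives, in polynomial time, an $\ell_0$-avoiding family $\Omega_0$ of size $O(\lambda)e^{\ell_0/(D-1)}$.

Order $\Sigma$, and cut it in every possible way into $J=\lceil\ell/\ell_0\rceil$ possibly empty intervals. Let $\Omega$ contain every map that, for some such cut, agrees on each interval with a member of $\Omega_0$. Any $Y$ with $|Y|\le\ell$ can be cut into $J$ pieces of size at most $\ell_0$, so $\Omega$ is $\ell$-avoiding. Since $J=O(\sqrt\lambda)$,

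$$|\Omega|\le(|\Sigma|+1)^J|\Omega_0|^J\le e^{(1+2\gamma)\lambda+o(\lambda)}.$$

**The set system.** The elements of $U$ are the tuples $(v',f_1,\dots,f_D,\omega)$, where $f_j=(v_j,v')\in E$ and $\omega\in\Omega$. For $v\in V$ and $\sigma\in\Sigma$, the set $F_{v,\sigma}$ contains such a tuple if, for some $j$,

$$v_j=v\quad\text{and}\quad\omega(\pi_{f_j}(\sigma))=j.$$

The degree bound gives $|U|\le k_0\lambda^{O(1)}|\Omega|\le e^{(1+\varepsilon)\lambda}k_0$. If necessary, duplicate an element until $|U|\ge e^\lambda k_0$. There are $k_0|\Sigma|\le|U|$ sets.

**The YES case.** Let $\sigma$ be a satisfying assignment. The $k_0$ sets $F_{v,\sigma(v)}$ cover $U$, since each tuple is covered through the index $j=\omega(\sigma(v'))$.

**The NO case.** Suppose that at most $\lambda k_0$ sets cover $U$, and let $L_v=\{\sigma:F_{v,\sigma}\text{ is chosen}\}$. Choose a uniform $v'$ and $D$ independent uniform edges $f_j=(v_j,v')$ at it. By Markov's inequality, $\sum_j|L_{v_j}|\le\ell$ with probability at least $\gamma/(1+\gamma)$.

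On this event, the sets $\pi_{f_j}(L_{v_j})$ cannot be pairwise disjoint. Otherwise, let $\varphi$ equal $j$ on the $j$th set. A map $\omega\in\Omega$ avoiding $\varphi$ would give an uncovered tuple.

A union bound over pairs shows that Lemma A.4 applies with $p=\gamma/((1+\gamma)D^2)$. The value is then at least a positive constant times $\lambda^{-2}$. This contradicts the bound $\lambda^{-3}$.

Finally, if some element lies in no set, then the formula is unsatisfiable. In that case, output the singletons of $U$ instead. ∎

### A.6 Proof of Lemma A.2

We use the single-layer block construction described by Dinur et al. (2005), with a short code in place of the long code. Apply Lemma A.3 with $g=\Delta$, $\alpha=\varepsilon$ and $K=7$. Write $p=1/\Delta$.

**The code.** Let $b=\lceil\log_2|\Sigma|\rceil$, and let $q$ be the least power of two with $q\ge16b\Delta^2$. Assign distinct polynomials $\psi_\sigma$ of degree less than $b$ over $\mathbb F_q$ to the symbols $\sigma\in\Sigma$. Fix $A\subseteq\mathbb F_q$ with $|A|=pq$. In $Q=\mathbb F_q^3$, define

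$$C_\sigma=\{(x_1,x_2,x_3):x_2\psi_\sigma(x_1)+x_3\in A\}.$$

Each $C_\sigma$ has density $p$. For $\sigma\ne\tau$, the two membership events are independent conditionally on any $x_1$ with $\psi_\sigma(x_1)\ne\psi_\tau(x_1)$. At most $b$ values of $x_1$ are exceptional, so the covariance of the two events is at most $pb/q$.

For $Z\subseteq Q$ of density $\zeta\ge p/2$, define

$$L(Z)=\{\sigma:|C_\sigma\cap Z|<p|Z|/2\}.$$

We claim that $\ell=|L(Z)|\le16\Delta^2$. Suppose $\ell>0$, and let $Y=\sum_{\sigma\in L(Z)}(p-\mathbf 1_{C_\sigma})$. Under the uniform measure on $Q$,

$$\mathbb E[Y\mathbf 1_Z]\ge\ell p\zeta/2,\qquad\mathbb E[Y^2]\le\ell p+\ell^2pb/q.$$

Cauchy–Schwarz gives $p\zeta/4\le1/\ell+b/q$. Hence $p^2/8\le1/\ell+p^2/16$, which proves the claim.

**The hypergraph.** Let $W=V\times Q$ and $w=\lceil2\Delta\ln|\Sigma|\rceil+1$. Consider each fork $f=(v,v')$, $\tilde f=(\tilde v,v')$, and each pair of nonempty sets $X,\tilde X\subseteq Q$ of size at most $w$. Include the hyperedge $(\{v\}\times X)\cup(\{\tilde v\}\times\tilde X)$ if, for all $\sigma,\tau\in\Sigma$,

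$$\pi_f(\sigma)=\pi_{\tilde f}(\tau)\ \Longrightarrow\ X\cap C_\sigma\ne\varnothing\ \text{ or }\ \tilde X\cap C_\tau\neq\varnothing.\tag{4}$$

There are at most $|E|^2|Q|^{2w}$ candidates. The construction takes polynomial time, because

$$w\ln|Q|=O(\Delta^{1+\varepsilon}\ln\Delta)=o(\ln N).$$

**The YES case.** For a satisfying assignment $\sigma$, the set $\bigcup_v\{v\}\times C_{\sigma(v)}$ has density $p$. By (4), it meets every hyperedge.

**The NO case.** Suppose that $Z\subseteq W$ has density at least $p$ and contains no hyperedge. Call $v$ *heavy* if its fiber $Z_v\subseteq Q$ has density at least $p/2$. At least a $p/2$ fraction of $V$ is heavy. By Cauchy–Schwarz, both ends $v,\tilde v$ of a random fork are heavy with probability at least $p^2/4$.

For heavy $v$, let $L_v=L(Z_v)$, and for other $v$ let $L_v=\varnothing$. Fix a heavy $v$. A sample of $w$ independent uniform elements of $Z_v$ misses a given $C_\sigma$ with $\sigma\notin L_v$ with probability at most

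$$(1-p/2)^w<1/|\Sigma|.$$

Thus some nonempty $X_v\subseteq Z_v$ of size at most $w$ meets every $C_\sigma$ with $\sigma\notin L_v$.

For a fork with heavy ends, the pair $X_v,X_{\tilde v}$ must violate (4), since $Z$ contains no hyperedge. The violating symbols satisfy $\sigma\in L_v$, $\tau\in L_{\tilde v}$ and $\pi_f(\sigma)=\pi_{\tilde f}(\tau)$. By Lemma A.4, the value of the game is at least

$$\frac{p^2/4}{(16\Delta^2)^2}=\frac{\Delta^{-6}}{1024}>\Delta^{-7},$$

a contradiction. ∎

## B. Related Work

**Covering in active learning.** Sener & Savarese (2018) use $k$-Center for label acquisition, and Yehuda et al. (2022) use maximum coverage. Qin et al. (2021) bring core-sets to treatment effect estimation. The counterfactual radii and objective (1) are due to Wen et al. (2025).

**Center and supplier problems.** On its own, a factual radius is a $k$-Center objective and a counterfactual radius is a $k$-Supplier objective. Their thresholds are 2 and 3 (Hsu & Nemhauser, 1979; Hochbaum & Shmoys, 1986). Our threshold $3-1/m$ is the average of one 2 and $m-1$ 3s. It does not follow from the separate results, because the same labels must serve all the radii in a row. Moreover, the standard hard supplier instances place the suppliers at mutual distance 2, whereas our lower bound needs all optimal radii to be at most 1 simultaneously.

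Algorithm 1 modifies the priority filter of Plesník (1987) and Bajpai et al. (2021), and level 0 uses the separated sets of Hochbaum & Shmoys (1986). Sums of group radii appear among the cascaded objectives of Chlamtáč et al. (2022), where one set of centers serves all groups. Thejaswi (2026) studies the hardness of a single radius under group quotas on the centers.

**Layered covering.** Covering a previously computed cover is the method of Panigrahy & Vishwanathan (1998) for asymmetric $k$-Center. The layered composition in Appendix A.2 follows the idea of the matching $\log^*n$ lower bound of Chuzhoy et al. (2005). We need two layers with sharp leading constants, in polynomial time, and in a symmetric metric that every group can cover.

Lemma A.1 is a quantitative form of known set cover reductions. Lemma A.2 concerns hyperedges of growing size, whereas the NP-hardness results of Dinur et al. (2005) and Karthik C. S. & Minzer (2026) concern constant size. We prove both lemmas because the constants in Theorem 3.2 depend on these parameters.
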